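\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}

\newcommand{\sd}{\mathcal{S}^{d-1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\ind}[1]{\mathsf{1}_{\{#1\}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\hK}{\hat{\mathbf{K}}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\learn}{\mathcal{F}_{(3)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
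\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{On the Ascent of the Test Error with the Width of the Second Hidden Layer in the Three-Layer Neural Tangent Kernel Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the noiseless test error of the 3-layer ReLU NTK model depends on the width $p_2$ of its second hidden layer. Ju, Lin and Shroff gave an upper bound that decreases with $p_2$. We show that the error itself first rises by a polynomial factor. Fix an input dimension $d\ge3$, take $n$ samples, and give the first hidden layer at least $n^{1+\varepsilon}$ neurons. With $p_2=\log n$, the overfitted model has test error at most $n^{-(d+2)/(2d-2)+o(1)}$ with high probability. With $p_2\ge n^{1+\varepsilon}$, the error is at least $n^{-1/(2d-2)-o(1)}p_2^{-1/2}$ for every polynomial ground truth that is not odd. This lower bound also holds under any vanishing ridge penalty, and we match it by an upper bound for $p_2$ up to $\min\{p_1,n^{2+1/(d-1)}\}$, where $p_1$ is the width of the first hidden layer. Thus the error has a peak of height $n^{-d/(2d-2)+o(1)}$ at $p_2=n^{1+o(1)}$, although the model can fit arbitrary labels on both sides of the peak.
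\end{abstract}

\section{Introduction}

According to the double-descent picture, the test error of an overfitted model peaks when the model first becomes able to fit the data, and improves as more parameters are added \citep{belkin,mei}. Neural tangent kernel (NTK) models \citep{jacot} allow this picture to be examined with features that come from a neural network. Following their work on two layers \citep{ju21}, Ju, Lin and Shroff \citep{ju22} analyzed a 3-layer ReLU NTK model in which the middle layer is trained. For $n$ noiseless samples in fixed dimension $d$ and hidden layers of widths $p_1$ and $p_2$, they bound the test error by
\begin{align}\label{eq.ju}
O\big(n^{-1/2}\big)+O\Big(p_2^{-1/2}+\big(\tfrac{\log p_1}{p_1}\big)^{1/4}\Big)\cdot n^{\frac{2}{d-1}+\frac12}\sqrt{\log n}.
\end{align}
They interpret Eq.~\eqref{eq.ju} as a descent in the overparameterized region, in which the second hidden layer matters more. However, their conditions require both widths to be at least of order $n^{4+4/(d-1)}$, and they give no lower bound. This leaves two questions. First, how far can Eq.~\eqref{eq.ju} be improved? Second, does widening the second hidden layer help throughout the overparameterized region?

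We answer these questions for noiseless data, $d\ge3$ and $p_1\ge n^{1+\varepsilon}$. In this summary we omit factors $n^{o(1)}$.

\textbf{A Sharp Rate of Descent:} For $p_2\ge n^{1+\varepsilon}$, we replace Eq.~\eqref{eq.ju} by $n^{-d/(d-1)}+n^{-1/(2d-2)}(p_1^{-1/2}+p_2^{-1/2})$. We prove that the term in $p_2$ is also a lower bound. It holds with high probability for a fixed ground truth, such as a constant or the cubic polynomial of the width experiments in \citep{ju22}.

\textbf{An Ascent Before the Descent:} A second hidden layer whose width grows arbitrarily slowly achieves the error $n^{-(d+2)/(2d-2)}$ on the whole learnable set of \citep{ju22}. Widening it to slightly more than $n$ neurons therefore multiplies the error by nearly $n^{1/(d-1)}$ or more. In particular, a network with $p_1=p_2=n^{1+\varepsilon}$ and small $\varepsilon$ becomes polynomially more accurate if all but $\log n$ of its second-layer neurons are deleted before training.

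\textbf{Insensitivity to Regularization:} The lower bound holds for every sequence of ridge penalties tending to zero. Hence no such choice of penalty removes the ascent.

Our work is related to the literature on finite-width kernel models. The sufficient widths in \citep{rudi,bach17b,montanari} guarantee performance comparable to that of the limiting kernel. For random feature regression, Defilippis, Loureiro and Misiakiewicz \citep{defilippis} obtain sharp rates under a concentration assumption on the feature eigenfunctions. Inserting the eigenvalue decay of the NTK into their formula predicts our rate of descent. We prove that rate for the actual ReLU features without such an assumption. Their noiseless rate does not deteriorate as features are added. Likewise, Simon et al.\ \citep{simon} show under a Gaussian universality ansatz that more random features are always better at the optimal ridge. Our result shows that this principle does not extend to the 3-layer NTK model, where each neuron contributes a whole block of features.

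The closest earlier phenomenon is the triple descent of Adlam and Pennington \citep{adlam}, who find a peak of the 2-layer NTK model at width comparable to $n$. They work with $d$ proportional to $n$ and attribute the peak to the kernel of the top-layer weights, whose rank is at most the width. In our setting the top layer is not trained, the Gram matrix has full rank throughout, and the peak changes the exponent of the learning curve. Non-monotone dependence on width has also been observed in convolutional networks \citep{lee} and under label noise \citep{xue}.

\section{System Model}

We use the model of \citep{ju22}. Let $\mu$ be the uniform probability measure on $\sd$. The training data are $(x_i,f(x_i))$, $i=1,\dots,n$. The bottom-layer weights are $v_1,\dots,v_{p_1}\in\sd$, and the initial middle-layer weights are $w_1,\dots,w_{p_2}\in\mathbb{R}^{p_1}$. Define
\begin{align*}
\phi(x):=\sqrt{\frac{2d}{p_1}}\big(\max\{v_j^Tx,0\}\big)_{j\le p_1},\qquad s_w(x):=\ind{w^T\phi(x)>0},\qquad \Phi(x):=\frac{1}{\sqrt{p_2}}\big(s_{w_k}(x)\phi(x)\big)_{k\le p_2}.
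\end{align*}
Thus $\phi$ is the output of the first hidden layer, $s_w$ is the gate of a second-layer neuron, and $\Phi(x)\in\mathbb{R}^{p_1p_2}$ is the NTK feature vector. For $\lambda>0$, let $\hat f_\lambda=\ip{\theta}{\Phi(\cdot)}$, where $\theta$ minimizes
\begin{align*}
\frac1n\sum_{i=1}^n\big(\ip{\theta}{\Phi(x_i)}-f(x_i)\big)^2+\lambda\|\theta\|^2 .
\end{align*}
The limit $\hat f_0$ as $\lambda\downarrow0$ is the overfitted min-$\ell_2$-norm solution of \citep{ju22}. Our normalization of $\Phi$ does not affect it. The \emph{test error} is $|\hat f_\lambda(x)-f(x)|$ at a fresh input $x$.

\begin{assumption}\label{as}
The training inputs, the test input and the $v_j$ have law $\mu$. The $w_k$ are uniform on $\mathcal{S}^{p_1-1}$. All are independent. The dimension $d\ge3$, the ground truth $f$ and a number $\varepsilon>0$ are fixed, while $n\to\infty$ and $p_1\ge n^{1+\varepsilon}$.
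\end{assumption}

Assumption~\ref{as} is in force throughout, and $p_1,p_2,\lambda$ are deterministic functions of $n$. ``With high probability'' (w.h.p.) means with probability tending to one. We write $A\lesssim B$ if, for every fixed $\tau>0$, w.h.p.\ $A\le n^\tau B$.

\section{Generalization Performance}

\subsection{The ground-truth functions}

The infinite-width kernels of $\phi$ and $\Phi$ are
\begin{align*}
R_\infty(x,z):=\frac{\sqrt{1-(x^Tz)^2}+x^Tz\,(\pi-\arccos x^Tz)}{\pi},\qquad K_\infty:=R_\infty\cdot\frac{\pi-\arccos R_\infty}{2\pi}.
\end{align*}

\begin{definition}[learnable set \citep{ju22}]
$\learn$ consists of the functions $f=\int K_\infty(\cdot,z)g(z)\,d\mu(z)$ with $\|g\|_\infty<\infty$.
\end{definition}

A lower bound must at least exclude $f=0$. We use the following condition.

\begin{condition}\label{cond}
$f\in\learn$, and the function $u_g:=\int R_\infty(\cdot,z)g(z)\,d\mu(z)$ is nonzero almost everywhere.
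\end{condition}

Every polynomial that is not an odd function on $\sd$ satisfies Condition~\ref{cond}. Indeed, $K_\infty$ has a positive eigenvalue on the spherical harmonics of each degree \citep{ju22}, and $R_\infty$ has a positive eigenvalue on each even degree \citep{bach17a}. Hence $g$ is a polynomial and $u_g$ is a nonzero polynomial.

\subsection{Upper and lower bounds on the generalization error}

\begin{theorem}\label{th.upper}
Let $f\in\learn$.

(a) If $p_2\to\infty$, however slowly, then w.h.p.\ the model can fit arbitrary training labels, and
\begin{align*}
|\hat f_0(x)-f(x)|\lesssim n^{-\frac{d+2}{2(d-1)}}+n^{-\frac{d}{2(d-1)}}\min\Big\{1,\frac{p_2}{n}\Big\}^{\frac{3}{2(d-2)}}.
\end{align*}

(b) If $p_2\ge n^{1+\varepsilon}$, then
\begin{align*}
|\hat f_0(x)-f(x)|\lesssim n^{-\frac{d}{d-1}}+n^{-\frac{1}{2(d-1)}}\Big(\frac1{\sqrt{p_1}}+\frac1{\sqrt{p_2}}\Big).
\end{align*}
\end{theorem}

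\begin{theorem}\label{th.lower}
Let $f$ satisfy Condition~\ref{cond} and let $p_2\ge n^{1+\varepsilon}$. For any sequence of penalties $\lambda\ge0$ tending to zero, including $\lambda=0$, w.h.p.
\begin{align*}
|\hat f_\lambda(x)-f(x)|\ge\frac{n^{-\frac{1}{2(d-1)}}}{\sqrt{p_2}\,\log^4n}.
\end{align*}
\end{theorem}

The proofs are in Appendix~\ref{app.main}. Comparing the two theorems gives the following.

\begin{corollary}\label{cor}
Let $f$ satisfy Condition~\ref{cond}.

(i) Let $1<\alpha<1+\frac2{d-1}$. W.h.p., the test error with $p_2=\lceil n^\alpha\rceil$ and a vanishing penalty is at least $n^{\frac1{d-1}-\frac{\alpha-1}2-o(1)}$ times the test error with $p_2=\lceil\log n\rceil$ and no penalty.

(ii) If $n^{1+\varepsilon}\le p_2\le\min\{p_1,n^{2+\frac1{d-1}}\}$, then w.h.p.\ $|\hat f_0(x)-f(x)|=n^{-\frac1{2(d-1)}+o(1)}p_2^{-1/2}$.
\end{corollary}

\subsection{Interpretations}

\textbf{Location and height of the peak:} Write $p_2=n^\alpha$ with $\alpha>0$. By Theorem~\ref{th.upper}, the error is at most $n^{-d/(2d-2)+o(1)}$, and it is polynomially smaller for each $\alpha\ne1$. By Theorem~\ref{th.lower}, this exponent is approached as $\alpha\downarrow1$. The location of the peak does not depend on $p_1$, so it is not determined by the number $p_1p_2$ of parameters. Table~\ref{tb} shows the case $d=3$. The peak lies outside the range of widths covered by Eq.~\eqref{eq.ju}, so it does not contradict that bound.

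\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Width} & $1\ll p_2\le n^{2/3}$ & $n^{2/3}\le p_2\le n$ & $n^{1+\varepsilon}\le p_2\le n^{5/2}$ & $p_2\ge n^{5/2}$\\ \hline
\textbf{Test error} & at most $n^{-5/4}$ & at most $n^{-9/4}p_2^{3/2}$ & equal to $n^{-1/4}p_2^{-1/2}$ & at most $n^{-3/2}$\\ \hline
\end{tabular}
\caption{The overfitted model for $d=3$ and $p_1\ge n^{5/2}$, under Condition~\ref{cond} and up to factors $n^{o(1)}$. The peak has height $n^{-3/4}$.}\label{tb}
\end{table}

\textbf{Width needed for the infinite-width rate:} To reach the error $n^{-d/(d-1)+o(1)}$, it suffices that both widths are at least $n^{2+1/(d-1)}$. Under Condition~\ref{cond}, no $p_2=n^\alpha$ with $1<\alpha<2+\frac1{d-1}$ reaches it, however wide the first hidden layer is.

\textbf{Why a wider layer hurts:} The following picture guides the proofs. The predictor has the form $p_2^{-1}\sum_ks_{w_k}F_k$, where each $F_k$ is a linear combination of first-layer outputs. At the spacing $h=n^{-1/(d-1)}$ of the data, each $F_k$ is linear up to an error $h^{3/2}$. On the other hand, about $hp_2$ gates switch within distance $h$ of a test input, and each creates a jump $F_k/p_2$. When $p_2\ll n$, there are enough samples to detect these jumps, and fitting a smooth ground truth suppresses them. When $p_2\gg n$, norm minimization determines the jumps and leaves them of order $1/p_2$. Their signs are random, so they add up to an error $\sqrt{hp_2}/p_2=\sqrt{h/p_2}$.

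\section{Conclusion}

The noiseless test error of the 3-layer NTK model has a polynomially high peak when the second hidden layer has about $n$ neurons, and we have determined the rate of descent beyond that peak. Our bounds concern the error at a random test input with high probability. The lower bound implies one for the mean squared error, but the upper bounds do not control rare test inputs. Questions left open include: (i) the exact rate on the ascending side and the exact dependence on $p_1$; (ii) the case $d=2$ and ground truths that violate Condition~\ref{cond}; (iii) whether the peak remains when the gates move during training.

\appendix

\section{Proof of Theorem~\ref{th.upper} and Theorem~\ref{th.lower}}\label{app.main}

Put
\begin{align*}
m:=d-1\ge2,\qquad h:=n^{-1/m},\qquad L:=\log n,\qquad \gamma:=n\lambda=o(n).
\end{align*}
Constants $c,C>0$ may depend on $d,\varepsilon,g$ and on a fixed exponent $\tau$, and $n$ is always large. The gates depend only on the directions of the $w_k$, so we take the $w_k$ to be standard Gaussian. Let $w$ be an independent copy. The feature map for $p_2=\infty$ is $\bar\Phi(x):=(w\mapsto s_w(x)\phi(x))$, an element of $L^2$ of the Gaussian measure. Define
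\begin{align*}
R(x,z):=\phi(x)^T\phi(z),\qquad K_w(x,z):=s_w(x)s_w(z)R(x,z),\qquad K:=\E_wK_w,\qquad \hat K:=\frac1{p_2}\sum_kK_{w_k}.
\end{align*}
Then $K$ and $\hat K$ are the kernels of $\bar\Phi$ and $\Phi$.

We draw $n$ independent test inputs $x_{n+1},\dots,x_{2n}$. Bold letters denote Gram matrices on all $2n$ inputs, and $\bK_\gamma:=\bK+\gamma\bI$. Let $e_i$ be the standard basis of $\mathbb{R}^{2n}$, and set
\begin{align*}
\sigma_w:=(2s_w(x_i)-1)_{i\le 2n},\qquad\bS:=\E_w\sigma_w\sigma_w^T.
\end{align*}
Whenever feature vectors $z_1,\dots,z_{2n}$ are specified, $P$ is the orthogonal projection onto the span of $z_1,\dots,z_n$, and $P^\perp$ is the complementary projection. The theorems follow from four propositions, which are proved in Appendices~\ref{app.residual}--\ref{app.rep}.

\begin{proposition}\label{prop.residual}
Consider either of the following cases:
\begin{align*}
\text{(i) }z_i=\Phi(x_i),\ \ \beta=h^3+h\min\{1,p_2/n\}^{\frac3{m-1}};\qquad\text{(ii) }z_i=(\bar\Phi(x_i),\sqrt\gamma\,e_i),\ \ \beta=h+\gamma.
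\end{align*}
W.h.p.\ there is a set $T$ of at least $n-Cn/L$ test indices such that, for all $\theta$,
\begin{align*}
\sum_{i\in T}\ip{P^\perp\theta}{z_i}^2\le L^C\beta\,\|P^\perp\theta\|^2 .
\end{align*}
\end{proposition}

We use it in the following form. If the numbers $\ip{P^\perp\theta}{z_i}$, $i>n$, are exchangeable and $A$ is deterministic, then
\begin{align}\label{eq.use}
\|P^\perp\theta\|^2\lesssim A\quad\Longrightarrow\quad\ip{P^\perp\theta}{z_{n+1}}^2\lesssim\beta A/n .
\end{align}
Indeed, for each $\tau>0$, w.h.p.\ only $o(n)$ of their squares exceed $n^\tau\beta A/n$.

\begin{proposition}\label{prop.exact}
Let $f\in\learn$ and $p_2\to\infty$. W.h.p.\ $\hK$ is invertible, and there is $\theta$ with $\|\theta\|\le C$ and $\ip{\theta}{\Phi(x_i)}=f(x_i)$ for all $i\le2n$.
\end{proposition}

\begin{proposition}\label{prop.spec}
There is an event $\cE$ of probability $1-o(1)$, determined by the $v_j$ and the $x_i$, on which the following hold.

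(i) $\bK\succeq c\bS$, $\bS\succeq n^{-2}\bI$, and $\bS\succeq c\,(t_i/L)\,e_ie_i^T$ for every $i$, where $t_i:=\min_{j\ne i}\|x_i-x_j\|$.

(ii) For each fixed $\tau>0$ and all $\nu\in\mathbb{R}^{2n}$, $\E_w(\nu^T\sigma_w)^4\le n^{1+\tau}(\nu^T\bS\nu)^2$.

(iii) If $p_2\ge n^{1+\varepsilon}$, then $\Delta:=\|\bK_\gamma^{-1/2}(\hK-\bK)\bK_\gamma^{-1/2}\|$ satisfies $\Delta^2\lesssim\frac n{p_2}\sqrt{\frac h{h+\gamma}}$.
\end{proposition}

The last proposition concerns the pseudo ground-truth of \citep{ju21,ju22}.

\begin{proposition}\label{prop.pseudo}
Let $f\in\learn$ and $p_2\ge n^{1+\varepsilon}$. Let $\Psi$ be $\Phi$ or $\bar\Phi$, let $z_i=\Psi(x_i)$, and let $\theta_g:=\int\Psi g\,d\mu$. Then $\|P^\perp\theta_g\|^2\lesssim h/n$. Further, w.h.p.\ there is $\theta'$ with $\ip{\theta_g+\theta'}{z_i}=f(x_i)$ for all $i\le2n$ and $\|\theta'\|^2\lesssim n/p_1+n/p_2$.
\end{proposition}

\subsection{Proof of Theorem~\ref{th.upper}}

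Let $z_i=\Phi(x_i)$. If $\theta$ reproduces $f$ on all $2n$ inputs, then the min-$\ell_2$-norm solution is $P\theta$. Hence $f(x_i)-\hat f_0(x_i)=\ip{P^\perp\theta}{z_i}$. With $\theta$ from Proposition~\ref{prop.exact}, Eq.~\eqref{eq.use} bounds the squared test error by $\beta/n$, which is part (a). With $\theta=\theta_g+\theta'$ from Proposition~\ref{prop.pseudo}, it bounds the squared test error by $\frac hn\big(\frac hn+\frac n{p_1}+\frac n{p_2}\big)$, which is part (b). \qed

\subsection{Proof of Theorem~\ref{th.lower}}

Let $z_i=(\bar\Phi(x_i),\sqrt\gamma e_i)$. These vectors have Gram matrix $\bK_\gamma$. Write $\|a\|_\gamma^2:=a^T\bK_\gamma a$. Let $a,\hat a\in\mathbb{R}^{2n}$ be supported on the training indices and satisfy
\begin{align*}
(\bK_\gamma a)_j=((\hK+\gamma\bI)\hat a)_j=f(x_j),\qquad j\le n.
\end{align*}
For a test index $i$ we have $\hat f_\lambda(x_i)=(\hK\hat a)_i$. Define $b_i\in\mathbb{R}^{2n}$ by $P^\perp z_i=\sum_j(b_i)_jz_j$. Then $(b_i)_i=1$, the other test coordinates of $b_i$ vanish, and the training coordinates of $\bK_\gamma b_i$ vanish. Neither $a$ nor $b_i$ depends on the $w_k$.

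\textbf{Step 1: identify the limit of $a$.} Apply Proposition~\ref{prop.pseudo} to $\bar\Phi$. Then $\sum_ja_jz_j=P(\theta_g+\theta',0)$ and $\|\theta'\|\to0$ in probability. The vector $\frac1n\sum_{j\le n}g(x_j)z_j$ is in the range of $P$, and its mean squared distance from $(\theta_g,0)$ is at most $C(1+\gamma)/n\to0$. Therefore
\begin{align*}
\Big\|\sum_ja_jz_j-(\theta_g,0)\Big\|\to0\quad\text{in probability}.
\end{align*}
In particular, w.h.p.\ $\|a\|_\gamma\le C$. Take the inner product with $(2\phi(x_{n+1}),0)$, regarded as constant in $w$. Since $\E_ws_w=1/2$ and $R\to R_\infty$ uniformly (Lemma~\ref{le.geometry}), we get $(\bR a)_{n+1}-u_g(x_{n+1})\to0$ in probability. By Condition~\ref{cond}, the law of $u_g(x_{n+1})$ has no atom at zero. Thus w.h.p.
\begin{align}\label{eq.jump}
|(\bR a)_{n+1}|\ge1/L .
\end{align}

\textbf{Step 2: linearize in the second hidden layer.} The vector
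\begin{align*}
(\hK+\gamma\bI)\hat a-\bK_\gamma a=(\hK-\bK)\hat a+\bK_\gamma(\hat a-a)
\end{align*}
vanishes on the training indices. Multiplying it by $(\hat a-a)^T$ gives $\|\hat a-a\|_\gamma\le\Delta\|\hat a\|_\gamma$. So w.h.p.\ $\|\hat a-a\|_\gamma\le C\Delta$. Multiplying it by $b_i^T$ gives
\begin{align}\label{eq.linear}
\hat f_\lambda(x_i)-(\bK a)_i=b_i^T(\hK-\bK)a+b_i^T\xi,\qquad\xi:=(\hK-\bK)(\hat a-a).
\end{align}
There is a vector $\theta$ with $\ip{\theta}{z_j}=\xi_j$ for all $j\le 2n$ and $\|\theta\|^2=\xi^T\bK_\gamma^{-1}\xi\le C\Delta^4$. The numbers $b_i^T\xi=\ip{P^\perp\theta}{z_i}$, $i>n$, are exchangeable. By Eq.~\eqref{eq.use} and Proposition~\ref{prop.spec}(iii),
\begin{align}\label{eq.rem}
(b_{n+1}^T\xi)^2\lesssim\frac{h+\gamma}n\cdot\frac{n^2}{p_2^2}\cdot\frac h{h+\gamma}\le n^{-\varepsilon}\frac h{p_2}.
\end{align}

\textbf{Step 3: bound the fluctuation of one neuron from below.} Write $b=b_{n+1}$ and $\Sigma=\mathrm{diag}(\sigma_w)$. We have $\bK_w=\frac14(\bI+\Sigma)\bR(\bI+\Sigma)$, and replacing $w$ by $-w$ almost surely replaces $\Sigma$ by $-\Sigma$. The odd part of $b^T\bK_wa$ is therefore linear in the signs:
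\begin{align*}
Y(w):=\tfrac12b^T(\bK_w-\bK_{-w})a=\nu^T\sigma_w,\qquad\nu_j:=\tfrac14\big(b_j(\bR a)_j+a_j(\bR b)_j\big).
\end{align*}
Here $b_j$ denotes the $j$-th coordinate of $b$. Because $a_{n+1}=0$, we have $\nu_{n+1}=(\bR a)_{n+1}/4$. A union bound shows that w.h.p.\ $t_{n+1}\ge h/L$. By Eq.~\eqref{eq.jump} and Proposition~\ref{prop.spec}(i), w.h.p.
\begin{align}\label{eq.var}
\varsigma^2:=\E_wY^2=\nu^T\bS\nu\ge ch/L^4 .
\end{align}

\textbf{Step 4: rule out cancellation.} Condition on the $v_j$ and $x_i$, and assume $\cE$ and Eq.~\eqref{eq.var}. By Eq.~\eqref{eq.linear}, the signed test error is
\begin{align*}
A_0+\frac1{p_2}\sum_kb^T\bK_{w_k}a+b^T\xi,
\end{align*}
where $A_0$ does not depend on the $w_k$. Multiplying the $w_k$ by independent random signs $\eta_k$ does not change the law of the first two terms. Given the $w_k$, those terms become a constant plus $p_2^{-1}\sum_k\eta_kY(w_k)$.

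By Proposition~\ref{prop.spec}(ii), $\E Y^4\le n^{1+\varepsilon/2}\varsigma^4=o(p_2)\varsigma^4$, and hence $\E|Y|^3=o(\sqrt{p_2})\varsigma^3$. The inequalities of Chebyshev and Markov show that w.h.p.
\begin{align*}
\sum_kY(w_k)^2\ge\tfrac12p_2\varsigma^2,\qquad\sum_k|Y(w_k)|^3=o\big((p_2\varsigma^2)^{3/2}\big).
\end{align*}
By the Berry--Esseen theorem, $p_2^{-1}\sum_k\eta_kY(w_k)$ then lies in any given interval of length $2\varsigma/(L\sqrt{p_2})$ with probability at most $C/L+o(1)$. So w.h.p.\ the sum of the first two terms has absolute value at least $cL^{-3}\sqrt{h/p_2}$. The third term is polynomially smaller by Eq.~\eqref{eq.rem}. \qed

\section{Useful Notations and Lemmas}

Let $B(x,r):=\{z\in\sd:\|z-x\|\le r\}$, and let $H^s$ be the Sobolev space on $\sd$. For a kernel with invertible Gram matrix $\mathbf{A}$, the number $y^T\mathbf{A}^{-1}y$ is the least squared norm of a function in its reproducing kernel Hilbert space (RKHS) that takes the values $y$. Besides textbook probability, we use the following two results.

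\begin{fact}[{\citep{bach17a}; \citep[Corollary 3]{bietti}}]\label{fact.eig}
On spherical harmonics of degree $l$, the eigenvalue of $R_\infty$ is positive for $l=1$ and for even $l$. It is of exact order $l^{-d-2}$ for large even $l$. The eigenvalue of the 3-layer NTK with all layers trained is $O(l^{-d})$.
\end{fact}

Put $s:=(d+2)/2$. By Fact~\ref{fact.eig}, the RKHS of $R_\infty$ contains the linear functions and every even $F\in H^s$, the latter with norm at most $C\|F\|_{H^s}$. The all-layer NTK is a sum of positive semidefinite kernels, one of which is $2K_\infty$. Hence $\learn\subset H^d\subset H^s$.

\begin{fact}[matrix Bernstein inequality \citep{tropp}]\label{fact.bern}
Let $X_k$ be independent, centered, symmetric $N\times N$ matrices with $\|X_k\|\le b$ and $\|\sum_k\E X_k^2\|\le v$. Then $\prob\{\|\sum_kX_k\|\ge t\}\le2N\exp\big(-\frac{t^2}{2v+2bt/3}\big)$.
\end{fact}

The event $\cE$ of Proposition~\ref{prop.spec} is the intersection of the events in the next three lemmas.

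\subsection{Geometry of the first hidden layer}

Let $\psi:=\phi/\|\phi\|$, $\rho(x,z):=\psi(x)^T\psi(z)$, and $\epsilon_1:=\sqrt{L/p_1}$. Note that $\epsilon_1\le n^{-1/2}\le h$. Let $D(x)$ be the $p_1\times d$ matrix with rows $\sqrt{2d/p_1}\,\ind{v_j^Tx>0}v_j^T$, so that $\phi(x)=D(x)x$. The symbol $\partial$ denotes a derivative in $x$ along a unit-speed great circle. Such derivatives exist almost everywhere on the circle.

\begin{lemma}\label{le.geometry}
W.h.p.\ over the $v_j$, the following hold for all $x,z\in\sd$, with $r=\|x-z\|$.

(i) $|R-R_\infty|\le\epsilon_1$, and $\phi$ and $\psi$ are $C$-Lipschitz.

(ii) $|\rho-R_\infty|\le C\epsilon_1r^2$, $\ cr^2\le1-\rho\le Cr^2$, and $|\partial\rho|\le Cr$.

(iii) $K-K_\infty$ is bounded by $C\epsilon_1$ and is $C\epsilon_1$-Lipschitz in $x$.

(iv) $\|\phi(x)-D(z)x\|^2\le Cr^2(r+\epsilon_1)$.
\end{lemma}

\begin{proof}
As in \citep{ju22}, consider
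\begin{align*}
M(x,z):=D(x)^TD(z)=\frac{2d}{p_1}\sum_jv_jv_j^T\ind{v_j^Tx>0,\ v_j^Tz>0}.
\end{align*}
Intersections of two half-spaces form a VC class, so $\E\sup_{x,z}\|M-\E M\|\le C/\sqrt{p_1}$. W.h.p.\ the supremum is at most $\epsilon_1$. We have $\partial\phi=D(x)\dot x$ and $\partial\psi=(\bI-\psi\psi^T)\partial\phi/\|\phi\|$. Thus the inner products among $\phi,\psi,\partial\phi,\partial\psi$ at two points $x,z$ are smooth functions of $M(x,x),M(x,z),M(z,z)$. They are bounded and lie within $C\epsilon_1$ of their infinite-width values, for which $\|\phi\|=1$. This gives (i) and $|\partial(R-R_\infty)|\le\epsilon_1$.

Along the geodesic from $z$ to $x$, the quantity $2(1-\rho)=\|\psi(x)-\psi(z)\|^2$ is a double integral of inner products of $\partial\psi$. Similarly, $\partial\rho=\partial\psi(x)^T(\psi(z)-\psi(x))$ is a single integral of such inner products. Hence
\begin{align*}
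|\rho-R_\infty|\le C\epsilon_1r^2,\qquad|\partial\rho|\le Cr,\qquad|\partial(\rho-R_\infty)|\le C\epsilon_1r.
\end{align*}
As a function of $x^Tz$, the kernel $R_\infty$ is convex and increases from $0$ to $1$ with slope at most $1$. So $r^2/4\le1-R_\infty\le r^2/2$, and (ii) follows.

For (iii), note that $K=R\,(\frac14+\frac1{2\pi}\arcsin\rho)$ and $\rho\ge0$. By the bounds just proved, $\partial\arcsin\rho=\partial\rho/\sqrt{1-\rho^2}$ is bounded and is within $C\epsilon_1$ of $\partial\arcsin R_\infty$. The two arcsines agree at $x=z$. This proves (iii).

For (iv), the $j$-th coordinate of $\phi(x)-D(z)x$ is nonzero only if $v_j$ separates $x$ from $z$, in which case $|v_j^Tx|\le r$. So the left side is at most $r^2\tr\big(M(x,x)+M(z,z)-2M(x,z)\big)\le Cr^2(r+\epsilon_1)$.
\end{proof}

Let $G(x):=w^T\psi(x)$, a Gaussian field with covariance $\rho$. The field $G(x)-\rho(x,z)G(z)$ is independent of $G(z)$. Since $\psi$ is Lipschitz, Dudley's inequality bounds its expected maximum modulus over $x\in B(z,r)$ by $Cr$. For small $r$, a sign change of $G$ in $B(z,r)$ forces $|G(z)|$ to be at most twice that maximum. Thus, on the event of Lemma~\ref{le.geometry},
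\begin{align}\label{eq.cross}
\prob_w\{s_w\text{ is not constant on }B(z,r)\}\le Cr .
\end{align}
Averaging over the $w_k$, it follows that
\begin{align}\label{eq.holder}
\E\|\Phi(x)-\Phi(z)\|^2=\|\bar\Phi(x)-\bar\Phi(z)\|^2\le C\|x-z\| .
\end{align}

\subsection{Regularity of the inputs}

\begin{lemma}\label{le.data}
Let $\delta:=1/(nL)$ and $\ell_{ij}:=\min\{\|x_i-x_j\|,\|x_i+x_j\|\}$. W.h.p.\ the $2n$ inputs satisfy the following.

(i) $\ell_{ij}\ge\delta$ for $i\ne j$.

(ii) Every slab $\{|v^Tx|\le t\}$ with $v\in\sd$ contains at most $C(nt+L)$ inputs. Every cap of radius $r\in[hL,1]$ contains at least $cnr^m$ inputs.

(iii) For all $j$ and $t>0$, $\sum_i\min\{1,t\ell_{ij}^{-3/2}\}\le C(nt+L)$, where the term $i=j$ is $1$.
\end{lemma}

\begin{proof}
Part (i) fails with probability at most $Cn^2\delta^m\to0$. Part (ii) is the relative-deviation VC inequality for slabs and caps. For (iii), condition on $x_j$. The other terms are independent, lie in $[0,1]$, and have mean at most $Ct$ because $3/2<m$. Apply Bernstein's inequality and a union bound over $j$ and dyadic $t\in[1/n,1]$. The remaining $t\le1$ follow by monotonicity, and $t>1$ is trivial.
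\end{proof}

\subsection{The Gram matrix of the first hidden layer}

\begin{lemma}\label{le.first}
W.h.p.\ $\bR\succeq\frac12\bR_\infty\succ0$.
\end{lemma}

\begin{proof}
Suppose that a smooth function $F$ is supported on $N$ caps of radius $r\le1$, and that its derivatives of order $l\le d+2$ are $O(Ar^{-l})$. Since $2s=d+2=m+3$,
\begin{align}\label{eq.bump}
\|F\|_{H^s}^2\le\|F\|_{L^2}\|F\|_{H^{d+2}}\le CA^2Nr^{-3}.
\end{align}
Condition on inputs that satisfy Lemma~\ref{le.data}. Even bump functions interpolate arbitrary values, so $\bR_\infty\succ0$. We claim that, for every $v\in\sd$, the vector $y_v:=(\max\{v^Tx_i,0\})_i$ satisfies
\begin{align}\label{eq.lev1}
y_v^T\bR_\infty^{-1}y_v\le CnL^4 .
\end{align}
Write $t=v^Tx$, so that $\max\{t,0\}=(t+|t|)/2$. It suffices to match $|t|$ at the points $\pm x_i$ by a function of squared $H^s$ norm at most $CnL^4$, and then take its even part. Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Choose $J$ with $\delta/2<2^{-J}\le\delta$. Then
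\begin{align*}
|t|=\sum_{j=0}^{J-1}|t|\big(\zeta(2^jt)-\zeta(2^{j+1}t)\big)+|t|\zeta(2^Jt).
\end{align*}
For $0\le j\le J$, the $j$-th piece is supported in $\{|t|\le2^{1-j}\}$. This slab contains $N_j\le C(n2^{-j}+L)$ of the points $\pm x_i$. For $j<J$ the piece is smooth. We multiply it by a smooth cutoff at scale $2^{-j}$ that equals $1$ at those $N_j$ points and vanishes at distance $2^{-j}$ from them. We replace the last piece by disjoint bumps of radius $\delta/3$ with the same values at the points. By Eq.~\eqref{eq.bump} with $A=O(2^{-j})$, each resulting function has squared norm at most $C2^jN_j\le CnL^2$. Adding the $O(L)$ norms gives Eq.~\eqref{eq.lev1}.

Now $\bR_\infty^{-1/2}\bR\bR_\infty^{-1/2}$ has mean $\bI$. It is a sum of independent positive semidefinite matrices of norm at most $CnL^4/p_1$. Apply Fact~\ref{fact.bern} with $t=1/2$ and with both parameters equal to $CnL^4/p_1$.
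\end{proof}

Let $F$ be an even function in $H^s$. On $\cE$, Lemma~\ref{le.first} gives $(\sum_j\nu_jF(x_j))^2\le C\|F\|_{H^s}^2\,\nu^T\bR\nu$ for all $\nu$. Take first $F=1$. Then take an even bump that equals $1$ at $x_i$ and vanishes at $x_j$ for all $j$ in a given set $I$. With Eq.~\eqref{eq.bump}, these choices give
\begin{align}\label{eq.lnd}
\bR\succeq c\mathbf{1}\mathbf{1}^T,\qquad\mathsf{Var}_w\big(G(x_i)\mid G(x_j),\,j\in I\big)\ge c\min_{j\in I}\ell_{ij}^3 .
\end{align}

\section{Proof of Proposition~\ref{prop.residual}}\label{app.residual}

We first show that the features are close to a subspace of dimension $o(n)$. We then use a leverage-score argument in the spirit of \citep{cohen,bach17b,krieg}.

\textbf{Step 1: find the subspace.} We claim that there is a deterministic $\beta'\in[\beta,L^C\beta]$ such that, w.h.p., some subspace $U$ satisfies
\begin{align}\label{eq.subspace}
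\dim U\le n/L^4,\qquad\sum_{i\le2n}\dist(z_i,U)^2\le n\beta' .
\end{align}
Condition on $v_j$ that satisfy Lemma~\ref{le.geometry}. By Markov's inequality, it suffices to obtain $\E\dim U\le Cn/L^5$ and $\E\dist(z_i,U)^2\le L^C\beta$.

Let $r:=(L^5/n)^{1/m}$. Fix an $r$-net of size at most $Cr^{-m}$, and let $x'$ be the net point nearest to $x$. In case (ii), take the span of the vectors $(\bar\Phi(x'),0)$ and use Eq.~\eqref{eq.holder}. In case (i) with $p_2>n/L^5$, the span of the $\Phi(x')$ works in the same way.

In the remaining case, let $\bar r:=\max\{r,(p_2L^5/n)^{1/(m-1)}\}\le1$. Let $x''$ be the nearest point in an $\bar r$-net of size at most $C\bar r^{-m}$. Approximate the $k$-th block of $\sqrt{p_2}\,\Phi(x)$ by
\begin{align*}
s_{w_k}(x')D(x')x+\big(s_{w_k}(x)-s_{w_k}(x')\big)D(x'')x .
\end{align*}
By Lemma~\ref{le.geometry}(iv) and Eq.~\eqref{eq.cross}, the expected squared error in $\Phi(x)$ is at most $C(r^3+r\bar r^3)\le L^C\beta$. For a fixed $x'$, the vector formed by the first terms of all blocks is linear in $x$, so it contributes at most $d$ dimensions. The second term vanishes unless $s_{w_k}$ is nonconstant on $B(x'',2\bar r)$. Each such pair $(k,x'')$ contributes at most $d$ dimensions. By Eq.~\eqref{eq.cross}, the expected total is at most $C(r^{-m}+p_2\bar r^{1-m})\le Cn/L^5$.

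\textbf{Step 2: discard indices of high leverage.} Let $\eta:=L^3\beta'\ge n^{-2}$. For $I\subset\{1,\dots,2n\}$, put $\Gamma_I:=\eta\,\mathrm{Id}+\sum_{i\in I}z_i\otimes z_i$. Call $I$ \emph{flat} if $\ip{z_i}{\Gamma_I^{-1}z_i}\le L^{-2}$ for every $i\in I$. A union of flat sets is flat, so there is a largest flat set $I_*$. It is determined by the Gram matrix of the $z_i$.

Start from all indices, and delete violating indices one at a time until the set is flat. Deleting $i$ multiplies $\det(\Gamma_I/\eta)$ by $1-\ip{z_i}{\Gamma_I^{-1}z_i}\le e^{-1/L^2}$, and the determinant never falls below $1$. We have $\|z_i\|^2\le 2d+\gamma\le n$. So Fischer's inequality for the blocks $U,U^\perp$ and Eq.~\eqref{eq.subspace} bound the initial log-determinant by
\begin{align*}
\dim U\cdot\log(1+2n^2/\eta)+n\beta'/\eta\le Cn/L^3 .
\end{align*}
Hence w.h.p.\ $I_*$ misses at most $Cn/L$ indices. Let $T$ be the set of test indices in $I_*$.

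\textbf{Step 3: compare training and test inputs.} Let $A_i:=\ind{i\in I_*}\Gamma_{I_*}^{-1/2}(z_i\otimes z_i)\Gamma_{I_*}^{-1/2}$. These operators act on a space of dimension at most $2n$, with $\|A_i\|\le L^{-2}$ and $\sum_iA_i\preceq\mathrm{Id}$. Swapping $i$ and $n+i$ preserves the law of the Gram matrix. So $\|\sum_{i\le n}(A_{n+i}-A_i)\|$ keeps its law when the summands receive independent random signs. Fact~\ref{fact.bern}, with $b=L^{-2}$ and $v=2L^{-2}$, shows that this norm is w.h.p.\ at most $1/2$. For $\theta$ orthogonal to $z_1,\dots,z_n$, this gives
\begin{align*}
\sum_{i\in T}\ip{\theta}{z_i}^2\le\frac12\ip{\theta}{\Gamma_{I_*}\theta}=\frac\eta2\|\theta\|^2+\frac12\sum_{i\in T}\ip{\theta}{z_i}^2 .
\end{align*}
Rearranging proves the proposition. \qed

\section{Proof of Proposition~\ref{prop.spec}}\label{app.spec}

We work on $\cE$. The matrix $\bS$ is the Gram matrix of the kernel $S:=\frac2\pi\arcsin\rho$. For $r\le1/2$, let $Q_r$ be the average of the kernels $\rho^k$ over odd $k\in[r^{-2},4r^{-2}]$. The Taylor coefficients of $\arcsin$ of odd degree $k$ are positive and of order $k^{-3/2}$, and the others vanish. Together with Lemma~\ref{le.geometry}(ii), this gives
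\begin{align}\label{eq.Q}
S-crQ_r\text{ is positive semidefinite},\qquad0\le Q_r(x,z)\le e^{-c\|x-z\|^2/r^2},\qquad Q_r(x,x)=1 .
\end{align}

\subsection{Proof of part (i)}

We have $\bK=\frac14\bR\circ(\mathbf{1}\mathbf{1}^T+\bS)$, where $\circ$ is the entrywise product. Eq.~\eqref{eq.lnd} and the Schur product theorem give $\bK\succeq c\bS$. The other two bounds use diagonal dominance of high powers, as in \citep{satpathi}. For $r=\delta/L$, all off-diagonal entries of $\mathbf{Q}_r$ are at most $e^{-cL^2}$. Thus $\bS\succeq c(\delta/L)\bI\succeq n^{-2}\bI$. For $r=t_i/L$, the same bound on the entries holds in row and column $i$. Thus $\bS\succeq cr(e_ie_i^T-n^{-2}\bI)$. Adding $\bS\succeq n^{-2}\bI$ finishes the proof.

\subsection{The cost of interpolating a rough vector}

For $y\in\mathbb{R}^{2n}$, define
\begin{align*}
\omega_i(t):=\max\{|y_i-y_j|:\|x_i-x_j\|\le t\},\qquad\cN(y):=n\|y\|_\infty^2+\sup_{t>0}\frac1t\sum_i\omega_i(t)^2 .
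\end{align*}

\begin{lemma}\label{le.cost}
Fix $\tau\in(0,1)$. On $\cE$, for all $y$ and all $\gamma\ge0$,
\begin{align*}
y^T(\bS+\gamma\bI)^{-1}y\le n^\tau\sqrt{\frac h{h+\gamma}}\;\cN(y).
\end{align*}
\end{lemma}

\begin{proof}
We call the left side the \emph{cost} of $y$. Its square root is a norm. The cost of a function means the cost of its vector of values, and it is at most the squared norm of the function in the RKHS of $S$. We normalize $\cN(y)=1$ and call terms of size $O(e^{-cL^2})$ \emph{negligible}.

\textbf{Step 1: smoothing operators.} Let $Q_r^\infty$ be defined like $Q_r$, with $R_\infty$ in place of $\rho$. The integral $Z_r:=\int Q_r^\infty(x,z)\,d\mu(z)$ does not depend on $x$ and is of order $r^m$. Define $\cQ_rF:=Z_r^{-1}\int Q_r(\cdot,z)F(z)\,d\mu(z)$. With $u=\|x-z\|/r$, Lemma~\ref{le.geometry}(ii) gives
\begin{align*}
|Q_r-Q_r^\infty|\le C\epsilon_1u^2e^{-cu^2},\qquad|\partial Q_r|\le Cr^{-1}ue^{-cu^2}.
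\end{align*}
So $\cQ_r1=1+O(\epsilon_1)$, and $\cQ_r$ has norm at most $2$ on $L^\infty$ and on $L^2$. If $\|F\|_\infty\le C$ and $r\ge n^{-C}$, the values of $F$ outside $B(x,rL)$ contribute negligibly to $\cQ_rF(x)$ and to its derivative. In particular, $|\partial\cQ_rF(x)|\le Cr^{-1}\sup_{B(x,rL)}|F|$ up to a negligible term. Finally, by Eq.~\eqref{eq.Q}, the cost of $\cQ_rF$ is at most
\begin{align}\label{eq.Qcost}
C(rZ_r)^{-1}\ip{F}{\cQ_rF}_{L^2}\le Cr^{-m-1}\|F\|_{L^2}^2 .
\end{align}

\textbf{Step 2: fit $y$ from coarse to fine scales.} Let $\kappa:=n^{-\tau/2}$, $r_j:=\kappa^j$ and $J:=\lceil4/\tau\rceil$. Let $F_0$ extend $y$ to $\sd$ by the value at the nearest input. Then $|F_0-y_i|\le\omega_i(2t)$ on $B(x_i,t)$. For $1\le j\le J$, put $F_j:=F_{j-1}-\cQ_{r_j}F_{j-1}$. All $F_j$ are bounded by $3^J$. Define
\begin{align*}
a_{i,j}:=\sup_{B(x_i,r_j)}|F_j|,\qquad A_j^2:=\frac1{r_j}\sum_ia_{i,j}^2 .
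\end{align*}
Up to a negligible term, $a_{i,j}$ is at most $C\epsilon_1a_{i,j-1}$ plus twice the oscillation of $F_{j-1}$ on $B(x_i,2r_jL)$. We have $F_{j-1}=F_0-\sum_{l=1}^{j-1}\cQ_{r_l}F_{l-1}$, and $2r_jL+r_lL\le r_{l-1}$ for $l<j$. The derivative bound of Step 1 therefore gives, up to a negligible term,
\begin{align*}
a_{i,j}\le C\epsilon_1a_{i,j-1}+4\omega_i(4r_jL)+CL\sum_{l=1}^{j-1}\frac{r_j}{r_l}a_{i,l-1}.
\end{align*}
Take Euclidean norms over $i$ and divide by $\sqrt{r_j}$. Since $\epsilon_1\kappa^{-1/2}\le1$ and $(r_j/r_l)\sqrt{r_{l-1}/r_j}=\kappa^{(j-l-1)/2}\le1$, we obtain $A_j\le CL(1+\sum_{l<j}A_l)$. Also $A_0^2\le2$, and $J$ is a constant. Hence $A_j\le L^C$ for all $j\le J$.

\textbf{Step 3: the case $\gamma\le h$.} Let $\Omega_j:=\bigcup_iB(x_i,r_jL)$. Up to negligible terms, $y$ is the vector of values of
\begin{align*}
\sum_{j=1}^J\cQ_{r_j}(F_{j-1}\mathsf{1}_{\Omega_j})+F_J .
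\end{align*}
By Eq.~\eqref{eq.Qcost}, the $j$-th summand costs at most $Cr_j^{-m-1}(r_jL)^m\sum_ia_{i,j-1}^2\le\kappa^{-1}L^C$. By part (i), $F_J$ and the negligible terms cost at most $Cn^2r_JA_J^2+1\le L^C$. Since $\kappa^{-1}L^C=o(n^\tau)$, the lemma holds in this case.

\textbf{Step 4: the case $\gamma>h$.} Let $t:=\sqrt{h\gamma}>h$, and let $j\ge0$ be the least index with $r_{j+1}<t$. Write $F_0=\sum_{l=1}^j\cQ_{r_l}F_{l-1}+F_j$. For $1\le l\le j$ we have $r_l\ge t$ and $r_{l-1}\in[hL,1]$. By Lemma~\ref{le.data}(ii), every point of $\sd$ lies in at least $cnr_{l-1}^m$ of the caps $B(x_i,r_{l-1})$. Hence $\|F_{l-1}\|_{L^2}^2\le Cn^{-1}\sum_ia_{i,l-1}^2$. By Eq.~\eqref{eq.Qcost}, the $l$-th summand costs at most
\begin{align*}
\frac{\kappa^{-1}L^C}{nr_l^m}\le\kappa^{-1}L^C(h/t)^m\le\kappa^{-1}L^C\sqrt{h/\gamma}.
\end{align*}
The term $F_j$ costs at most $r_jA_j^2/\gamma\le\kappa^{-1}L^Ct/\gamma=\kappa^{-1}L^C\sqrt{h/\gamma}$. This completes the proof.
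\end{proof}

\subsection{The roughness of a gate}

\begin{lemma}\label{le.gate}
On $\cE$, there is a set of \emph{regular} weights $w$, of probability at least $1-n^{-20}$, with the following property. If $F$ is $1$-Lipschitz and $|F|\le1$, then $y:=(s_w(x_i)F(x_i))_i$ satisfies $\cN(y)\le CnL^4$.
\end{lemma}

\begin{proof}
Let $N(t):=\#\{i:|G(x_i)|\le t\}$. We bound its moments by the method of local nondeterminism \citep{berman}. By Eq.~\eqref{eq.lnd}, for a nonempty set $I$,
\begin{align*}
\prob_w\big\{|G(x_i)|\le t\ \big|\ G(x_j),\,j\in I\big\}\le C\sum_{j\in I}\min\{1,t\ell_{ij}^{-3/2}\}.
\end{align*}
Expand $N(t)^q$ and sum over one index at a time, using Lemma~\ref{le.data}(iii) and $\E_wN(t)\le2nt$. This gives $\E_wN(t)^q\le(Cq(nt+L))^q$. Take $q=\lceil L^2\rceil$, and apply Markov's inequality to the dyadic $t\in[1/n,1]$. With probability $1-e^{-cL^2}$, we obtain $N(t)\le CL^2(nt+L)$ for all $t>0$.

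By Gaussian tail bounds, with probability $1-e^{-cL^2}$ we also have $|G(x_i)-G(x_j)|\le L\|x_i-x_j\|$ for all $i,j$. Call $w$ regular when both events occur. Then $\omega_i(t)\le t+\ind{|G(x_i)|\le tL}$, and $\omega_i(t)=0$ for $t<\delta$. Therefore
\[
\cN(y)\le n+\sup_{\delta\le t\le2}\frac{4nt^2+2N(tL)}t\le CnL^4 .\qedhere
\]
\end{proof}

\subsection{Proof of parts (ii) and (iii)}

By the Cauchy--Schwarz inequality, $(\nu^T\sigma_w)^2\le(\nu^T\bS\nu)(\sigma_w^T\bS^{-1}\sigma_w)$. For regular $w$, Lemmas~\ref{le.cost} and~\ref{le.gate} bound the last factor by $n^{1+\tau/2}$. For every $w$ it is at most $2n^3$, by part (i). Hence
\begin{align*}
\E_w(\nu^T\sigma_w)^4\le(n^{1+\tau/2}+4n^{-14})(\nu^T\bS\nu)^2,
\end{align*}
which gives (ii).

For (iii), let $\Lambda:=n\sqrt{h/(h+\gamma)}\in[1,n]$ and $A_w:=\bK_\gamma^{-1/2}\bK_w\bK_\gamma^{-1/2}$. Then $A_w\succeq0$ and $\E A_w\preceq\bI$. The norm $\|A_w\|$ is the maximum of $y^T\bK_\gamma^{-1}y$ over the vectors $y=(s_w(x_i)\,u^T\phi(x_i))_i$ with $\|u\|=1$. The functions $u^T\phi$ are uniformly bounded and Lipschitz. So part (i) and Lemmas~\ref{le.cost} and~\ref{le.gate} give $\|A_w\|\le n^\tau\Lambda$ for regular $w$ and any fixed $\tau>0$.

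Split $A_w=A_w'+A_w''$, where $A_w':=A_w\ind{w\text{ regular}}$. We have $\E(A_w')^2\preceq n^\tau\Lambda\bI$ and $\Lambda\le p_2$. Fact~\ref{fact.bern} gives
\begin{align*}
\Big\|\frac1{p_2}\sum_kA'_{w_k}-\E A_w'\Big\|^2\lesssim\frac\Lambda{p_2}.
\end{align*}
By part (i), $\tr A_w\le Cn^3$ for every $w$. The corresponding deviation for $A_w''$ thus has expected squared Frobenius norm at most $Cn^{6-20}/p_2$. Together these give $\Delta^2\lesssim\Lambda/p_2$. \qed

\section{Proof of Proposition~\ref{prop.exact} and Proposition~\ref{prop.pseudo}}\label{app.rep}

\subsection{Proof of Proposition~\ref{prop.exact}}

We represent $f$ so that each neuron is used only away from the boundary of its gate. Work on $\cE$. The vectors $\phi(z)$ and $\phi(-z)$ are orthogonal, so $s_w(z)$ and $s_w(-z)$ are independent. By Eq.~\eqref{eq.cross}, there is a constant $r_*\in(0,1/2)$ such that, for every $z$, with probability at least $1/8$ we have $s_w=1$ on $B(z,r_*)$ and $s_w=0$ on $B(-z,r_*)$.

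Fix a finite smooth partition of unity $(\chi_l)$, with $\chi_l$ supported in a cap $B_l$ of radius $r_*$. Let $I_l$ be the set of $k$ such that $s_{w_k}=1$ on $B_l$ and $s_{w_k}=0$ on $-B_l$. With probability at least $1-Ce^{-cp_2}$, every $I_l$ has at least $p_2/16$ elements.

The function $F_l(x):=(\chi_lf)(x)+(\chi_lf)(-x)$ is even and belongs to $H^s$. By Fact~\ref{fact.eig} and Lemma~\ref{le.first}, there is $u_l\in\mathbb{R}^{p_1}$ with $\|u_l\|\le C$ and $u_l^T\phi(x_i)=F_l(x_i)$ for all $i\le2n$. For $k\in I_l$ we have $s_{w_k}F_l=\chi_lf$ everywhere. Let the $k$-th block of $\theta$ be
\begin{align*}
\sqrt{p_2}\sum_l\frac{\ind{k\in I_l}}{|I_l|}\,u_l .
\end{align*}
Then $\ip{\theta}{\Phi(x_i)}=\sum_l(\chi_lf)(x_i)=f(x_i)$ and $\|\theta\|\le\sum_l\sqrt{p_2/|I_l|}\,\|u_l\|\le C$. On the same event, the construction reproduces the values of any smooth function in place of $f$. Hence $\hK$ is invertible. \qed

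\subsection{Proof of Proposition~\ref{prop.pseudo}}

The first claim is a random-design version of the doubling of convergence rates in kernel interpolation \citep{schaback}. Condition on $v_j$ that satisfy Lemma~\ref{le.geometry}. Let $n_1:=\lfloor n/2\rfloor$, and let $P_1$ project onto the span of $z_1,\dots,z_{n_1}$. The vector
\begin{align*}
P_1\theta_g+\frac1{n-n_1}\sum_{n_1<i\le n}g(x_i)P_1^\perp z_i
\end{align*}
is in the range of $P$. Given the weights and $x_1,\dots,x_{n_1}$, its mean is $\theta_g$ and its variance is at most $\frac Cn\int\|P_1^\perp\Psi\|^2d\mu$. By Eq.~\eqref{eq.holder}, the expectation of this integral is at most $C\,\E\min_{i\le n_1}\|x-x_i\|\le Ch$. Markov's inequality gives $\|P^\perp\theta_g\|^2\lesssim h/n$.

For the second claim, work on $\cE$ and define
\begin{align*}
\xi_i:=\int(K_\infty-K)(x_i,z)g(z)\,d\mu(z),\qquad\xi_i':=\int(K-\hat K)(x_i,z)g(z)\,d\mu(z).
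\end{align*}
The vector $\theta'$ must produce the values $\xi$ if $\Psi=\bar\Phi$, and the values $\xi+\xi'$ if $\Psi=\Phi$. By Lemma~\ref{le.geometry}(iii), $\cN(\xi)\le Cn\epsilon_1^2$. Proposition~\ref{prop.spec}(i) and Lemma~\ref{le.cost} give $\xi^T\bK^{-1}\xi\lesssim n/p_1$. This settles the case $\Psi=\bar\Phi$.

Next, $-\xi'$ is the centered average of $p_2$ independent copies of $y_w:=(s_w(x_i)\,u_w^T\phi(x_i))_i$, where $u_w:=\int s_w\phi g\,d\mu$ has norm at most $C$. Since $y_wy_w^T\preceq\|u_w\|^2\bK_w$,
\begin{align*}
\E\big[\xi'^T\bK^{-1}\xi'\big]\le\frac C{p_2}\E_w\tr(\bK^{-1}\bK_w)=\frac{2Cn}{p_2}.
\end{align*}
By Proposition~\ref{prop.spec}(iii) with $\gamma=0$, w.h.p.\ $\hK\succeq\bK/2$. Hence $(\xi+\xi')^T\hK^{-1}(\xi+\xi')\lesssim n/p_1+n/p_2$, which settles the case $\Psi=\Phi$. \qed

\end{document}
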